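# THE SMALLEST RELAXATION OF STATE-AFFINE AND OF SEMIALGEBRAIC FREDHOLM CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Pełczewski [1] studied the optimal control of a Fredholm equation with quadratic data. His optimality condition requires a linearized kernel of Hilbert–Schmidt norm less than one. His existence theorem requires a linear equation and a convex control set. When convexity is absent, the usual remedy is to admit all mixtures of control values. Here we ask which mixtures are really needed.

We consider Hammerstein equations of any dimension with a compact control set. The nonlinearities do not depend on time and are of class $C^2$ in the state. From the Hamiltonian alone we construct a closed set $\Sigma$ of mixtures, and we prove three results.

- Every closed set of mixtures which carries an optimal process for all small kernels, free terms and linear cost terms contains $\Sigma$ (Theorem 3.1).
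- Let the equation be affine in the state, and let the cost be concave in the state with at most quadratic growth. Then any relaxed process can be replaced by a process with values in $\Sigma$, with no greater cost and with exactly the same values of finitely many given linear functionals. The kernel is an arbitrary $L_2$ function, so resonance is allowed, and no constraint qualification is needed (Theorem 4.1).
- For nonlinear semialgebraic or analytic systems with a semialgebraic control set, under a contraction condition and without additional constraints, $\Sigma$ carries an optimal process (Theorem 5.1).

In both classes, therefore, $\Sigma$ is the smallest relaxation, and we obtain a necessary and sufficient condition for the existence of ordinary optimal controls. For the bilinear equation of [1], with state in $\mathbb R^n$ and cost linear in the state, it says that the control set contains all faces of its convex hull of dimension less than $n$ (Theorem 6.1). Necessity always refers to the class of all kernels. One fixed kernel may need less.

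The earlier results known to us give sufficient conditions. Besides the Filippov–Cesari convexity condition [2], there are theorems for systems linear in the state [3], [4], for concave costs [5], [6], for Fredholm equations [7], [8] and for atomless Markov decision processes [9]. The closest work is that of Bressan and Piccoli [10], who prove the bang-bang property for differential inclusions having enough parallel affine selections. From them we take the use of Baire category and of an affine selection along the given process. We need no parallel selections (see Section 6). Nor can we work on successive short intervals as they do, since a Fredholm equation is not causal.

## 2. Formulation of the problem

Let $U$ be a compact metric space. Let $f:\mathbb R^d\times U\to\mathbb R^l$ and $g:\mathbb R^d\times U\to\mathbb R$ be continuous together with their first and second derivatives in $y\in\mathbb R^d$. The *data* are a $d\times l$ kernel $k\in L_2([0,1]^2)$ and functions $q\in L_2^d$, $p\in L_2^l$. We minimize

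$$I=\int_0^1\big(g(y(t),u(t))-p(t)\cdot f(y(t),u(t))\big)\,dt\tag{1}$$

subject to

$$y(t)=q(t)+\int_0^1k(t,\tau)f(y(\tau),u(\tau))\,d\tau,\qquad u(t)\in U.\tag{2}$$

We write $K$ for the operator with kernel $k$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2$. Put

$$\Phi(y,u)=(y,f(y,u),g(y,u)),\quad C(y)=\operatorname{co}\Phi(y,U),\quad G_0=\Phi(\mathbb R^d\times U),\quad G_c=\bigcup_yC(y).$$

For a closed set $G\subset G_c$, a *$G$-process* is a function $X=(y,w,z)\in L_2^d\times L_2^l\times L_1$ such that $y=q+Kw$ and $X(t)\in G$ a.e. Its cost is $I(X)=\int(z-p\cdot w)\,dt$.

By Filippov's lemma, the $G_0$-processes are the *ordinary* ones, given by (2). The $G_c$-processes are called *relaxed*. They have the form $X(t)=\int\Phi(y(t),u)\,d\nu_t(u)$ with a measurable family of probability measures $\nu_t$. The function $z_{\min}(y,w)=\min\{z:(y,w,z)\in G_c\}$ is lower semicontinuous, and convex in $w$.

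We work in two settings. In the first, the data are arbitrary and

**(A)** $f$ is affine in $y$, $g$ is concave in $y$, and $|g_y|\le c(1+|y|)$.

In the second, the data are *contractive*. This means that for a specified $R$

$$|q(t)|+M_R\int_0^1|k(t,\tau)|\,d\tau\le R\ \text{ a.e.},\qquad \kappa_R\|k\|<1,\tag{3}$$

where $M_R$ and $\kappa_R$ are the maxima of $|f|$ and $|f_y|$ for $|y|\le R$. We then admit only processes with $|y(t)|\le R$, and each family $\nu_t$ generates exactly one of them. For affine $f$ this excludes nothing, because the equation is then a contraction on all of $L_2^d$.

The Hamiltonian

$$H(y,\psi)=\max_{u\in U}\big(\psi\cdot f(y,u)-g(y,u)\big)$$

is semiconvex: on each ball it becomes convex after adding a multiple of $|(y,\psi)|^2$. Its subdifferential is ([13], Section 2.8)

$$\partial H(y,\psi)=\operatorname{co}\big\{\big(f_y^T\psi-g_y,\ f\big)(y,u):\ u\text{ attains the maximum}\big\}.\tag{4}$$

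We call $\Gamma(y,\psi,r)=\{w:(r,w)\in\partial H(y,\psi)\}$ a *section*. For $w$ in this section we write

$$[y,\psi,w]=\big(y,\ w,\ \psi\cdot w-H(y,\psi)\big)\in G_c.$$

The Hamiltonian is *state-convex* if $H(\cdot,\psi)$ is convex for every $\psi$. This holds under (A).

**Definition 2.1.** If $H$ is state-convex, $\Sigma$ is the closure of the set of points $[y,\psi,w]$ for which $w$ is an *extreme point* of some section $\Gamma(y,\psi,r)$. Otherwise $\Sigma$ is the closure of the set of *all* points $[y,\psi,w]$.

We shall use the convergence theorem ([12], Section 1.4). Let $T(t,\cdot)$ be upper semicontinuous with compact convex values. If $\theta_j\to\theta$ a.e., $X_j\to X$ weakly in $L_1$ and $X_j(t)\in T(t,\theta_j(t))$, then $X(t)\in T(t,\theta(t))$ a.e.

Since $|(Kw)(t)|\le\|k(t,\cdot)\|\,\|w\|$, in either setting a bound on $\|w\|$ gives a common integrable bound for $z$. As $K$ is compact, a sequence of relaxed processes with bounded $\|w\|$ has a subsequence converging weakly to a relaxed process.

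**Lemma 2.1.** *In either setting, let $W\subset L_2^l$ be nonempty, bounded, closed and convex. Suppose that for $w\in W$ the function $y=q+Kw$ is admitted and all measurable selections of $\operatorname{co}f(y(t),U)$ lie in $W$.*

*Let $\Lambda\subset\mathbb R^j$ be nonempty, compact and convex, and let $\mathcal R(X)\in\mathbb R^j$ be continuous and affine. Let $T(t,y,\lambda)\subset C(y)$ be nonempty, compact, convex and upper semicontinuous in $(y,\lambda)$, with a measurable selection along each measurable $y(\cdot)$.*

*Then there are a relaxed process $X$ with $w\in W$ and a point $\lambda\in\Lambda$ such that $X(t)\in T(t,y(t),\lambda)$ a.e. and $\lambda$ minimizes $\lambda\cdot\mathcal R(X)$ on $\Lambda$.*

**Proof.** Let $b$ be the integrable bound for $z$. The set $W\times\{|z|\le b\}\times\Lambda$ is convex, and is compact and metrizable in the weak topology. To $(w,z,\lambda)$, with $y=q+Kw$, assign all $(w',z',\lambda')$ such that $(y,w',z')(t)\in T(t,y(t),\lambda)$ and $\lambda'$ minimizes $\lambda'\cdot\mathcal R(y,w,z)$. The values are nonempty and convex. The graph is closed by the convergence theorem. The Kakutani–Fan–Glicksberg theorem gives a fixed point. ∎

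For contractive data one can take $W=\{|w(t)|\le M_R\}$.

**Lemma 2.2.** *For contractive data the relaxed problem has a solution, and its cost equals the infimum over ordinary processes.*

**Proof.** A solution $\bar X$ exists by weak compactness. By Lyapunov's theorem there are controls $u_j$ with $\Phi(\bar y,u_j)\to\bar X$ weakly. Their states satisfy

$$\|y_j-\bar y\|\le(1-\kappa_R\|k\|)^{-1}\|K(f(\bar y,u_j)-\bar w)\|\to0,$$

so their costs tend to $I(\bar X)$. ∎

## 3. The necessary amount of relaxation

**Theorem 3.1.** *For each point $X_0$ of a dense subset of $\Sigma$ there are bounded contractive data, with $\sup|k|$ as small as we please, for which every optimal relaxed process equals $X_0$ a.e. on $[0,\frac12]$.*

*Consequently, if $G\subset G_c$ is closed and for all such data some $G$-process solves the relaxed problem, then $\Sigma\subset G$. If the ordinary problem is solvable for all such data, then $\Sigma\subset G_0$.*

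**Proof.** The consequences follow from the first assertion and Lemma 2.2. To prove that assertion we use the inequality

$$z\ge\psi\cdot w-H(y,\psi)\qquad\text{for }(y,w,z)\in G_c,\ \psi\in\mathbb R^l.\tag{5}$$

In each of the two constructions below we first fix a large $R$ and then take $\varepsilon>0$ small, so that (3) holds. The functional $J$ will differ from $I$ by a constant, for a suitable bounded $p$.

*Suppose $H$ is not state-convex.* For some $\psi_1$ the function $H(\cdot,\psi_1)$ exceeds its chord on some segment. Subtract the chord, add a small convex quadratic function and take an interior maximum point. This gives $y_1,e\in\mathbb R^d$, $\rho\in\mathbb R$ and $c>0$ such that

$$H(y_1+se,\psi_1)\le H(y_1,\psi_1)+\rho s-cs^2\qquad\text{for small }|s|.$$

Let $X_0=[y_0,\psi_0,w_0]$ be arbitrary. Choose an injective operator $S:L_2^l(0,\frac12)\to L_2(\frac12,1)$ with bounded kernel. For instance, place rescaled primitives of the $l$ components on disjoint intervals. Put $s=\varepsilon S(w-w_0)$. As the state equation take $y=y_0$ on $[0,\frac12]$ and $y=y_1+se$ on $(\frac12,1]$. Let

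$$J=\int_0^{1/2}\big(z-\psi_0\cdot w+H(y_0,\psi_0)\big)dt+\int_{1/2}^1\big(z-\psi_1\cdot w+H(y_1,\psi_1)+\rho s\big)dt.$$

By (5), the first integrand is nonnegative and the second is at least $cs^2$. The value $J=0$ is attained by the process equal to $X_0$ on $[0,\frac12]$ and to a point $[y_1,\psi_1,w_1]$ elsewhere. Conversely, $J=0$ forces $s=0$, and hence $X=X_0$ on $[0,\frac12]$.

*Suppose $H$ is state-convex.* By Lemma 3.1 below, for a dense set of points $X_0=[y_0,\psi_0,w_0]$ of $\Sigma$ there are $r_0$, a $d\times l$ matrix $P$ and $c>0$ such that

$$H(y_0+P\xi,\psi_0+\xi)\le H(y_0,\psi_0)+r_0\cdot P\xi+w_0\cdot\xi+c|\xi|^2\quad\text{for small }\xi\in\mathbb R^l.\tag{6}$$

Let $S$ act on each component with the kernel $\min(t,\tau)$. It is positive definite and has norm less than one. Put $v=w-w_0$ and $\xi=\varepsilon Sv$, and take the state equation $y=y_0+P\xi$. Using (5) with $\psi=\psi_0+\xi(t)$, and then (6), we get

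$$J:=\int_0^1\big(z-\psi_0\cdot w+H(y_0,\psi_0)+r_0\cdot P\xi\big)dt\ \ge\ \langle\xi,v\rangle-c\|\xi\|^2\ \ge\ \varepsilon(1-c\varepsilon)\langle Sv,v\rangle.$$

The constant process $X_0$ has $J=0$. Any process with $J=0$ has $v=0$ and $y=y_0$, and so equals $X_0$ by (5). ∎

**Lemma 3.1.** *Let an open set $O$ contain a point $[y,\psi,w]$ with $w$ extreme in a section. Then it contains such a point $[y_0,\psi_0,w_0]$ for which (6) holds.*

**Proof.** Write $a=(y,\psi)$ and $\gamma=(r,w)$. For $\gamma\in\partial H(a)$ let

$$V(a,\gamma)=\{v:\gamma\pm sv\in\partial H(a)\text{ for some }s>0\}.$$

This is the subspace parallel to the smallest face of $\partial H(a)$ containing $\gamma$. The point $w$ is extreme in its section exactly when

$$V(a,\gamma)\cap(\{0\}\times\mathbb R^l)=\{0\}.\tag{7}$$

Among the pairs satisfying (7) and $[y,\psi,w]\in O$, choose $(a_*,\gamma_*)$ for which $V=V(a_*,\gamma_*)$ has the least dimension. Put $j=\dim V^\perp\ge l$. We work in a ball about $a_*$ on which $F(a)=H(a)+c|a-a_*|^2$ is strictly convex.

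By Zajíček's theorem [14], the points where the subdifferential of a convex function has dimension at least $i$ are covered by countably many surfaces of codimension $i$. These surfaces are graphs of maps whose components are differences of convex functions. The composition of $H$ with such a parametrization is again locally a difference of convex functions [15]. By Alexandrov's theorem, both the parametrization and the composition have second order expansions almost everywhere.

Since $H$ is locally Lipschitz, we obtain a set $Z$ of zero $j$-dimensional Hausdorff measure with the following property. If $a\notin Z$, then $\dim\partial H(a)\le\dim V$. If moreover equality holds, there are a $j$-dimensional subspace $Y_a$ (the tangent space of the surface) and a vector $b$ such that

$$H(a+h)=H(a)+b\cdot h+O(|h|^2),\qquad h\in Y_a.\tag{8}$$

For small $h\in V^\perp$ consider the convex function (the $\mathcal U$-Lagrangian of [16])

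$$F_1(h)=\min_{v\in V}\big(F(a_*+h+v)-\gamma_*\cdot(h+v)\big),$$

the minimum being taken within the ball. The minimizer $v(h)$ tends to $0$ with $h$, and

$$\partial F_1(h)=\big(\partial F(a_*+h+v(h))-\gamma_*\big)\cap V^\perp.$$

By the definition of $V$, zero is an extreme point of $\partial F_1(0)$. The subdifferential is the convex hull of the limits of gradients taken outside any given null set ([13], Theorem 2.5.1). The projection of $Z$ onto $V^\perp$ is a null set. Hence there are $h_i\to0$ outside this projection with $\nabla F_1(h_i)\to0$. They give points $a_i=a_*+h_i+v(h_i)\notin Z$ and $(r_i,w_i)\in\partial H(a_i)$ with $a_i\to a_*$ and $(r_i,w_i)\to\gamma_*$.

Write $w_i$ as a convex combination of $l+1$ extreme points of $\Gamma(a_i,r_i)$, and let $w_i'$ be one of greatest weight. All limits of these extreme points lie in $\Gamma(a_*,r_*)$, where $w_*$ is extreme. Therefore $w_i'\to w_*$.

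For large $i$ the pair $(a_0,\gamma_0)=(a_i,(r_i,w_i'))$ satisfies (7) and gives a point of $O$. Put $V_0=V(a_0,\gamma_0)$. By minimality,

$$\dim V\le\dim V_0\le\dim\partial H(a_0)\le\dim V.$$

Thus (8) holds at $a_0$. By semiconvexity, $\gamma\cdot h=b\cdot h$ for all $\gamma\in\partial H(a_0)$ and $h\in Y_{a_0}$. Comparing dimensions, we find $Y_{a_0}=V_0^\perp$, and we may take $b=\gamma_0$. By (7), $V_0^\perp$ projects onto $\mathbb R^l$. Choose $P$ with $(P\xi,\xi)\in V_0^\perp$ for all $\xi$. Then (8) gives (6). ∎

## 4. The bang-bang theorem

In the first two lemmas we assume only that $H$ is state-convex. For a closed ball $\Omega\subset\mathbb R^d$ and $\zeta\in\mathbb R^{d+l+1}$ put

$$N_\Omega(\zeta)=\min_{y\in\Omega}\ \max_{X\in C(y)}\zeta\cdot X,\qquad \Sigma_\Omega(\zeta)=\{X\in\Sigma:\ y\in\Omega,\ \zeta\cdot X=N_\Omega(\zeta)\}.$$

The function $N_\Omega$ is Lipschitz and positively homogeneous, and

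$$N_\Omega(-r,\psi,-1)=\min_{y\in\Omega}\big(H(y,\psi)-r\cdot y\big).$$

**Lemma 4.1.** *Let $\varphi\in C^1$, and let $N_\Omega-\varphi$ have a local maximum at a point $\zeta$ with negative last coordinate. Then $\nabla\varphi(\zeta)\in\Sigma_\Omega(\zeta)$.*

**Proof.** We may assume that $\zeta=(-r_0,\psi_0,-1)$ and that the maximum is strict. Write $\nabla\varphi(\zeta)=(y_0,w_0,z_0)$. Variation along the ray through $\zeta$ gives

$$N_\Omega(\zeta)=-r_0\cdot y_0+\psi_0\cdot w_0-z_0.\tag{9}$$

Let $\chi_\varepsilon(y)=\varepsilon|y|^2+\varepsilon^{-1}\operatorname{dist}(y,\Omega)^2$ and

$$N_\varepsilon(r,\psi)=\min_{y\in\mathbb R^d}\big(H(y,\psi)-r\cdot y+\chi_\varepsilon(y)\big).$$

By state-convexity the minimizer exists, is unique, equals $-\nabla_rN_\varepsilon$, and lies within $O(\sqrt\varepsilon)$ of $\Omega$. Also $N_\varepsilon(r,\psi)\to N_\Omega(-r,\psi,-1)$ locally uniformly. Hence $N_\varepsilon(r,\psi)-\varphi(-r,\psi,-1)$ has local maxima at points $(r_\varepsilon,\psi_\varepsilon)\to(r_0,\psi_0)$. Let $y_\varepsilon,w_\varepsilon$ be the first two components of $\nabla\varphi$ there. Then $y_\varepsilon$ is the minimizer, so the section

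$$\Gamma=\Gamma\big(y_\varepsilon,\psi_\varepsilon,r_\varepsilon-\nabla\chi_\varepsilon(y_\varepsilon)\big)$$

is nonempty. We show that $\Gamma=\{w_\varepsilon\}$.

Fix $\varepsilon$ and put

$$F(y,\xi)=H(y_\varepsilon+y,\psi_\varepsilon+\xi)-r_\varepsilon\cdot(y_\varepsilon+y)+\chi_\varepsilon(y_\varepsilon+y)-N_\varepsilon(r_\varepsilon,\psi_\varepsilon).$$

This function is semiconvex, and convex in $y$. Moreover $F(0,0)=0$ and $F(y,0)\ge\varepsilon|y|^2$. Fix $\xi$, let $\sigma=\max_{w\in\Gamma}w\cdot\xi$, and let $y_s$ minimize $F(\cdot,s\xi)$ for small $s>0$. Local Lipschitz continuity gives $|y_s|^2=O(s)$. The maximum property gives

$$F(y_s,s\xi)\le s\,w_\varepsilon\cdot\xi+o(s).$$

The directional derivative of $F$ at the origin is the support function of $\partial F(0,0)$. By the minimax theorem, its infimum over the directions $(y',\xi)$, $y'\in\mathbb R^d$, is $\sigma$. So for $0<\theta<1$ there is $y'$ with

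$$F(sy',s\xi)\le s(\sigma+\theta^2)+o(s).$$

Semiconvexity gives $F(y,s\xi)\ge s\sigma-c(|y|^2+s^2)$ near the origin. Apply this at $y=(1-\theta)sy'+\theta y_s$ and use convexity in $y$. With $c_1$ independent of $\theta$, we obtain

$$s\sigma-c_1\theta^2s\le(1-\theta)s(\sigma+\theta^2)+\theta s\,w_\varepsilon\cdot\xi+o(s).$$

Thus $\sigma\le w_\varepsilon\cdot\xi+(c_1+1)\theta$. Since $\theta$ and $\xi$ are arbitrary, $\Gamma=\{w_\varepsilon\}$.

It follows that $[y_\varepsilon,\psi_\varepsilon,w_\varepsilon]\in\Sigma$. Let $\varepsilon\to0$. Then $(y_0,w_0,\psi_0\cdot w_0-H(y_0,\psi_0))\in\Sigma$, $y_0\in\Omega$, and $N_\Omega(\zeta)=H(y_0,\psi_0)-r_0\cdot y_0$. Comparison with (9) proves the lemma. ∎

**Lemma 4.2.** *Let $s>0$ and let the last coordinate of $\zeta$ be less than $-s$. Suppose that $|X-X_0|\ge\delta$ whenever $X\in\Sigma_\Omega(\zeta+h)$ and $|h|\le s$. Then for some $h$ with $|h|\le s$*

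$$N_\Omega(\zeta+h)-N_\Omega(\zeta)-h\cdot X_0\ge s\delta.$$

**Proof.** Otherwise the maximum of the left side is less than $s\delta'$ for some $0<\delta'<\delta$. Subtract $\delta'(|h|^2+\varepsilon^2)^{1/2}$ from the left side. For small $\varepsilon$ the result has its maximum inside the ball $|h|<s$. Lemma 4.1 then gives a point of $\Sigma_\Omega(\zeta+h)$ within $\delta'$ of $X_0$, a contradiction. ∎

For the rest of this section assume (A), and let $\kappa=\max|f_y|$. Let $(e_i)$ be an orthonormal basis of $L_2^l$, let $\Pi_j$ be the projection onto its first $j$ vectors, and put $K_j=K-K\Pi_j$. If $k_j$ is the kernel of $K_j$, then $\beta_j(t)=\|k_j(t,\cdot)\|$ decreases to zero a.e. and in $L_2$. We consider only $j$ with $\kappa\|\beta_j\|\le\frac12$.

Let $\bar X$ be a relaxed process and put $c_0=2\|\operatorname{diam}f(\bar y(\cdot),U)\|$. When $\Pi_j(w-\bar w)=0$, the state equation is equivalent to

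$$y=\bar y+K_j(w-\bar w).\tag{10}$$

If (10) holds, every measurable selection $w'$ of $\operatorname{co}f(y(t),U)$ satisfies

$$\|w'-\bar w\|\le\tfrac12\|w-\bar w\|+\tfrac12c_0.\tag{11}$$

**Lemma 4.3.** *Suppose $\bar X$ is not a $\Sigma$-process. Then there is $c>0$ such that for every large $j$ some relaxed process $X_j$ satisfies*

$$\Pi_j(w_j-\bar w)=0,\qquad\int z_j\,dt\le\int\bar z\,dt,\qquad\int|X_j-\bar X|\,dt\ge c.$$

**Proof.** *Step 1: notation.* We work with equation (10) and the ball $W=\{\|w-\bar w\|\le c_0\}$. By (11), Lemma 2.1 applies to them. For $w\in W$ we have $|y-\bar y|\le c_0\beta_j$.

By Egorov's theorem there are a set $E$ of positive measure, a number $\delta>0$ and positive numbers $\rho_j\to0$ such that, on $E$, the function $\bar y$ is bounded, $\operatorname{dist}(\bar X(t),\Sigma)\ge\delta$, and $c_0\beta_j\le\rho_j$ for large $j$. Let $\Omega_t$ be the ball with centre $\bar y(t)$ and radius $\rho_j$.

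Let $\nu_t$ represent $\bar X$, and put $X^\nu(t,y)=\int\Phi(y,u)\,d\nu_t(u)$. There is $M>0$, independent of large $j$, such that for $t\in E$ and $y\in\Omega_t$

$$|X-\bar X(t)|\le M\ \text{ for }X\in C(y),\qquad|X^\nu(t,y)-\bar X(t)|\le M\rho_j.\tag{12}$$

*Step 2: multipliers.* Put $\Lambda=[-1,1]^j\times[0,1]$ and

$$\mathcal R(X)=\Big(\langle e_1,w-\bar w\rangle,\dots,\langle e_j,w-\bar w\rangle,\ \int(\bar z-z)\,dt\Big).$$

Let $f_y^\nu(t)$ and $g_y^\nu(t)$ be the $\nu_t$-averages of $f_y$ and $g_y$ at $\bar y(t)$. Since $\kappa\|\beta_j\|\le\frac12$, the system

$$\psi=\sum_{i\le j}\lambda_ie_i+K_j^*r,\qquad r=(f_y^\nu)^T\psi-\lambda_{j+1}g_y^\nu$$

has a unique solution in $L_2$, linear in $\lambda$. Put $\zeta_\lambda=(-r,\psi,-\lambda_{j+1})$. For every $X$ satisfying (10),

$$\int\zeta_\lambda\cdot(X-\bar X)\,dt=\lambda\cdot\mathcal R(X).\tag{13}$$

By (A),

$$\zeta_\lambda(t)\cdot\big(X^\nu(t,y)-\bar X(t)\big)\ge0\qquad\text{for all }y\text{ and all }\lambda\in\Lambda.\tag{14}$$

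*Step 3: directions of displacement.* In the ball of radius $3$ in $\mathbb R^{d+l+1}$ fix a $\delta/(4M)$-net $\mathcal E$, with $n_0$ elements. For $t\in E$ put $D_t(\zeta)=N_{\Omega_t}(\zeta)-\zeta\cdot\bar X(t)$. This function has Lipschitz constant $M$. Let $j$ be so large that $8M\rho_j\le\delta$. We claim that for all $s>0$, $t\in E$ and $\lambda\in\Lambda$ there is $\eta\in\mathcal E$ with

$$D_t(\zeta_\lambda(t)+s\eta)\ge s\delta/2.\tag{15}$$

Indeed, (12) and (14) give $D_t(\zeta')\ge-s\delta/4$ at $\zeta'=\zeta_\lambda(t)-(0,0,2s)$. By Lemma 4.2, $D_t(\zeta'+h)\ge3s\delta/4$ for some $|h|\le s$. Passing to a point of the net loses at most $s\delta/4$.

*Step 4: the fixed point.* The direction in (15) may jump as $\lambda$ varies, and the convexification at a jump may cancel the displacement. We confine this loss to a small part of $E$ by means of shifted grids, a device from dimension theory (see [17]).

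Put $n_1=(j+1)^2$ and divide $E$, independently of $s$, into sets $E_1,\dots,E_{n_1}$ of equal measure. The $i$-th grid consists of the hyperplanes on which some coordinate of $\lambda$ belongs to $s^2(\mathbb Z+i/n_1)$. Its *cells* are the nonempty intersections of its closed cubes with $\Lambda$. Any point $\lambda$ lies on hyperplanes of at most $j+1$ grids.

For each cell $Q$ of the $i$-th grid choose $\lambda_Q\in Q$. By Step 3 there are $\eta_Q\in\mathcal E$ and a measurable set $E_Q\subset E_i$ with $|E_Q|\ge|E_i|/n_0$, on which (15) holds for $\lambda_Q$ and $\eta_Q$.

For $t\in E_Q$ let $T_Q(t,y)$ be the set of maximizers of $(\zeta_{\lambda_Q}(t)+s\eta_Q)\cdot X$ on $C(y)$. For $t\in E_i\setminus E_Q$ let $T_Q(t,y)=\{X^\nu(t,y)\}$. Define

$$T(t,y,\lambda)=\operatorname{co}\bigcup_{Q\ni\lambda}T_Q(t,y)\quad(t\in E_i),\qquad T(t,y,\lambda)=\{X^\nu(t,y)\}\quad(t\notin E),$$

where $Q$ runs over the cells of the $i$-th grid. Lemma 2.1, applied to (10), yields a pair $(X,\lambda)$. By the minimum property of $\lambda$,

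$$\lambda\cdot\mathcal R(X)=-\sum_{i\le j}|\langle e_i,w-\bar w\rangle|-\Big(\int(z-\bar z)\,dt\Big)^+.\tag{16}$$

*Step 5: the estimate.* Call $E_i$ *exceptional* if $\lambda$ lies on a hyperplane of the $i$-th grid. The exceptional sets fill at most the fraction $\theta=1/(j+1)$ of $E$. For any other $E_i$ exactly one cell $Q$ contains $\lambda$, and we put $\eta(t)=\eta_Q$ on $E_i$. Elsewhere put $\eta(t)=0$.

For fixed $j$ there is $b\in L_2$ with $|\zeta_\lambda-\zeta_{\lambda_Q}|\le s^2b$ whenever $\lambda\in Q$. By (12), (14) and (15), up to an error $Ms^2b(t)$, the function $(\zeta_\lambda+s\eta)\cdot(X-\bar X)$ is at least

- $s\delta/2$ on $E_Q$ and $-3sM\rho_j$ on $E_i\setminus E_Q$, if $E_i$ is not exceptional;
- $-3sM$ on the exceptional sets;
- $0$ outside $E$.

Integrating and using (13), we get

$$\lambda\cdot\mathcal R(X)+s\int\eta\cdot(X-\bar X)\,dt\ge s|E|\Big(\frac{(1-\theta)\delta}{2n_0}-3M\rho_j-3M\theta\Big)-O(s^2).$$

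For large $j$ the right side is at least $3cs-O(s^2)$, where $c=|E|\delta/(12n_0)$ does not depend on $j$. The quantity (16) is nonpositive, and the integral on the left is at most $3M$. Hence (16) is $O(s)$, and the integral is at least $3c-O(s)$.

Keep $j$ fixed and let $s\to0$. The functions $\eta$ belong to a finite set independent of $s$. So along a sequence $\eta$ is fixed and $X$ converges weakly to some $X_j$ with values in $G_c$ which satisfies (10). For this limit the right side of (16) vanishes. Thus $X_j$ solves the original state equation and has the first two required properties. Finally $\int\eta\cdot(X_j-\bar X)\,dt\ge3c$ and $|\eta|\le3$, which gives the third. ∎

**Theorem 4.1.** *Assume (A), and let $k$ and $q$ be arbitrary $L_2$ data. For every relaxed process $X^*$, all $p_1,\dots,p_\mu\in L_2^l$ and every $\varepsilon>0$ there is a $\Sigma$-process $X$ such that*

$$\langle p_i,w\rangle=\langle p_i,w^*\rangle\quad(i\le\mu),\qquad\int z\,dt\le\int z^*\,dt,\qquad\|y-y^*\|<\varepsilon.$$

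*Every closed subset of $G_c$ which has this property for all data contains $\Sigma$.*

**Proof.** Choose the basis and $j_0$ so that the range of $\Pi_{j_0}$ contains all $p_i$. By (10) and (11), written for $X^*$, if $j_0$ is large the relaxed processes with $\Pi_{j_0}(w-w^*)=0$ form a weakly compact set on which $\|y-y^*\|<\varepsilon$. Let $\mathcal M$ consist of those among them which minimize $\int z\,dt$. On $\mathcal M$ we have $z=z_{\min}(y,w)$ a.e.

The components $w$ of the elements of $\mathcal M$ form a compact metrizable space in the weak topology. The norm is lower semicontinuous on this space, so by Baire's theorem it has a point of continuity $\bar w$. Let $\bar X\in\mathcal M$ be the corresponding process.

Suppose $\bar X$ is not a $\Sigma$-process, and take $X_j$ from Lemma 4.3. For large $j$ we have $X_j\in\mathcal M$, and $w_j\to\bar w$ weakly. By the choice of $\bar w$ the convergence is strong. Along a subsequence $(y_j,w_j)\to(\bar y,\bar w)$ a.e., so $\liminf z_j\ge\bar z$ a.e. The $z_j$ have a common integrable bound and $\int z_j\,dt=\int\bar z\,dt$. Therefore $z_j\to\bar z$ in $L_1$. Thus $X_j\to\bar X$ in $L_1$, contrary to Lemma 4.3.

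The last assertion follows from Theorem 3.1, with $X^*$ optimal and $p_1=p$. ∎

**Corollary 4.1.** *Assume (A) and $\Sigma\subset G_0$. Add to (1), (2) the constraint that $(\langle p_i,w\rangle)_{i\le\mu}$ lie in a given closed set. For arbitrary data, the ordinary and relaxed problems have the same infimum. The ordinary problem has a solution whenever it has a minimizing sequence with states bounded in $L_2$.*

**Proof.** Include $p$ among the $p_i$. Apply Theorem 4.1 first to any feasible relaxed process, and then to a weak limit of the minimizing sequence. ∎

## 5. The existence theorem for nonlinear systems

In this section the data are contractive, $\Omega=\{|y|\le R\}$ and $N=N_\Omega$. Processes are bounded, and we regard them as elements of $\mathcal H=L_2^{d+l+1}$. We replace (A) by

**(B)** $U\subset\mathbb R^m$ is compact and semialgebraic, and $f,g$ are semialgebraic, or real analytic near $\mathbb R^d\times U$.

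Under (B), the bounded function $s\mapsto(N(\zeta+s\xi)-N(\zeta))/s$ is definable in the o-minimal structure $\mathbb R_{\rm an}$, and so is monotone near $0^+$ [18]. Hence the directional derivative $N'(\zeta;\xi)$ exists everywhere. This is our only use of (B).

The next lemma is a duality statement in the spirit of Toland [21].

**Lemma 5.1.** *Let $H$ be state-convex. There is $\zeta=(-r,\psi,-1)\in\mathcal H$ with the following properties.*

1. *A relaxed process with $\zeta(t)\cdot X(t)=N(\zeta(t))$ a.e. is optimal.*
2. *For every $\xi\in\mathcal H$, the number $\Psi(\xi)=\int N'(\zeta(t);\xi(t))\,dt$ does not exceed the supremum of $\langle\xi,X\rangle$ over relaxed processes.*

**Proof.** Let $\bar X$ be an optimal relaxed process. Consider the system

$$\psi=p+K^*r,\qquad r(t)\in\partial_yH(\bar y(t),\psi(t)).$$

The subgradients are bounded by $\kappa_R|\psi|+\text{const}$, and $\kappa_R\|k\|<1$. The fixed point argument of Lemma 2.1, in a large ball of $L_2^d$, therefore gives a solution. For every relaxed process $\langle\zeta,X\rangle=-\langle r,q\rangle-I(X)$. By (5) and state-convexity,

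$$\langle\zeta,X\rangle\le\langle\zeta,\bar X\rangle\le\int\big(H(\bar y,\psi)-r\cdot\bar y\big)dt=\int N(\zeta)\,dt.\tag{17}$$

This proves 1.

For $s>0$, Lemma 2.1 gives a relaxed process $X$ such that $X(t)$ maximizes the scalar product with $\zeta(t)+s\xi(t)$ on $C(y(t))$. Then $\langle\zeta+s\xi,X\rangle\ge\int N(\zeta+s\xi)\,dt$. Subtract (17), divide by $s$ and let $s\to0$. Dominated convergence gives 2. ∎

In the following proof we take a strongly exposed point of a minimal weakly compact convex set. Harder and Wachsmuth [11] used this device to construct multipliers.

**Lemma 5.2.** *Let $\mathcal K$ be a nonempty weakly compact convex set in a Hilbert space. Let a real-valued positively homogeneous function $\Psi$ be majorized by its support function. Then there is $X_0\in\mathcal K$ such that for every $\varepsilon>0$ one can find $\xi$ and $a>0$ with*

$$\Psi(\xi+h)-\Psi(\xi)-\langle h,X_0\rangle\le2\varepsilon a\qquad\text{for }\|h\|\le a.\tag{18}$$

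**Proof.** The support function of the intersection of a chain of nonempty weakly compact sets is the infimum of their support functions. By Zorn's lemma there is a minimal nonempty closed convex set $\mathcal K_0\subset\mathcal K$ whose support function $\sigma$ majorizes $\Psi$. It has a strongly exposed point $X_0$ ([19], Chapter 5). If $\mathcal K_0=\{X_0\}$, take $\xi=0$.

Otherwise remove from $\mathcal K_0$ a thin open slice containing $X_0$. We may arrange that the slice lies within $\varepsilon$ of $X_0$ and that the remaining closed convex set $\mathcal K'$ is nonempty. Let $\sigma'$ be the support function of $\mathcal K'$. Put $a=1/(2\operatorname{diam}\mathcal K_0)$ and $\theta=\min(\varepsilon a,1)$.

The set $(1-\theta)\mathcal K_0+\theta\mathcal K'$ does not contain $X_0$. By minimality there is $\xi$ with

$$\sigma(\xi)\ge\Psi(\xi)>\sigma(\xi)-\theta\big(\sigma(\xi)-\sigma'(\xi)\big).$$

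By homogeneity we may assume $\sigma(\xi)-\sigma'(\xi)=1$. For $\|h\|\le a$ we then have $\sigma(\xi+h)>\sigma'(\xi+h)$. So the maximum defining $\sigma(\xi+h)$ is attained in the slice, and

$$\Psi(\xi+h)\le\sigma(\xi+h)\le\sigma(\xi)+\langle h,X_0\rangle+\varepsilon a\le\Psi(\xi)+\langle h,X_0\rangle+2\varepsilon a.\qquad∎$$

**Theorem 5.1.** *Assume (B). For all contractive data some $\Sigma$-process solves the relaxed problem, and $\Sigma$ is the smallest closed subset of $G_c$ with this property. The ordinary problem is solvable for all contractive data if and only if one of the following conditions holds:*

1. *the sets $\{(f(y,u),z):u\in U,\ z\ge g(y,u)\}$ are convex for all $y$;*
2. *$H$ is state-convex, and every extreme point of every section $\Gamma(y,\psi,r)$ equals $f(y,u)$ for some $u$ attaining $H(y,\psi)$.*

**Proof.** Suppose first that $H$ is not state-convex. If $w$ is in the relative interior of $\operatorname{co}f(y,U)$, then $z_{\min}(y,\cdot)$ has a subgradient $\psi$ at $w$, and $(y,w,z_{\min}(y,w))=[y,\psi,w]$. A closed convex function is continuous on segments of its domain. Hence $\Sigma$ contains the graph of $z_{\min}$, and every optimal relaxed process is a $\Sigma$-process.

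Now let $H$ be state-convex. Take $\zeta$ and $\Psi$ from Lemma 5.1, and apply Lemma 5.2 to the closed convex hull $\mathcal K$ of the relaxed processes. The resulting function $X_0$ satisfies the affine equation $y=q+Kw$. Put

$$\delta(t)=\min\big\{1,\ \operatorname{dist}\big(X_0(t),\Sigma_\Omega(\zeta(t))\big)\big\}.$$

The multifunction $\Sigma_\Omega$ has closed graph and bounded range. So this distance is a lower semicontinuous function of $(X_0(t),\zeta(t))$, and $\delta$ is measurable. Suppose $\|\delta\|>0$. Take $\varepsilon<\|\delta\|/2$, and $\xi,a$ as in (18).

Fix $t$ and $b>0$. Apply Lemma 4.2 at the point $\zeta(t)+s\xi(t)$ with radius $sb$, divide by $s$, and let $s\to0$. By the lower semicontinuity just noted and the Lipschitz continuity of $N$, there is $h$ with $|h|\le b$ and

$$N'(\zeta(t);\xi(t)+h)-N'(\zeta(t);\xi(t))-h\cdot X_0(t)\ge b\,\delta(t).$$

For $b=0$ this is trivial. Take $b=a\delta(t)/\|\delta\|$. The left side is measurable in $t$ and continuous in $h$, so $h=h(t)$ can be chosen measurable. Then $\|h\|\le a$. Integration and (18) give $a\|\delta\|\le2\varepsilon a$, a contradiction.

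Thus $X_0(t)\in\Sigma_\Omega(\zeta(t))$ a.e. Hence $X_0$ is a $\Sigma$-process, and it is optimal by Lemma 5.1.

Theorem 3.1 now shows that $\Sigma$ is the smallest such set, and that the ordinary problem is always solvable exactly when $\Sigma\subset G_0$. Condition 1 says that $G_0$ contains the graph of $z_{\min}$. It therefore implies $\Sigma\subset G_0$, and is equivalent to this inclusion when $H$ is not state-convex. When $H$ is state-convex, the inclusion is condition 2. ∎

We do not know whether (B) can be omitted here, or whether Theorem 4.1 extends to all state-convex Hamiltonians.

## 6. Applications

If $H$ is state-convex, every point of $\Sigma$ is a mixture of at most $d+1$ control values, however large $l$ is. Indeed, by (7) the pair $(r,w)$ lies in a face of (4) of dimension at most $d$. Carathéodory's theorem applies to this face, and mixtures of $d+1$ values form a closed set.

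This number cannot be lowered. Let $U$ be the vertex set of a $d$-simplex in $\mathbb R^d$, with $f=u$ and $g=-y\cdot u$. Then $\partial H(0,0)=\{(u,u):u\in\operatorname{co}U\}$, and all its nonempty sections are points.

Next let $d=1$, $f=(u,yu)$ and $g=0$, so that $H=|\psi_1+y\psi_2|$ when $U$ is a unit sphere.

- For $U=\{-1,1\}$, the nonempty sections at $\psi_1=-y\psi_2$, $\psi_2\ne0$ are points, and $\Sigma=G_c$. This is the nonlinearity of the counterexample in [10].
- For $U$ the unit circle, the nonempty sections correspond to points of the circle, chords, or the whole disc. Hence $\Sigma\subset G_0$, and Corollary 4.1 applies. Yet the discs $\operatorname{co}f(y,U)$ for different $y$ have no common direction, so the parallel affine selections required in [10] do not exist.

Finally we consider the bilinear case of the equation of [1], in which the control acts at the outer time:

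$$x(t)=q_0(t)+\sum_{i=1}^mu_i(t)q_i(t)+\int_0^1\Big(k_0(t,\tau)+\sum_{i=1}^mu_i(t)k_i(t,\tau)\Big)x(\tau)\,d\tau.\tag{19}$$

Here $x\in L_2^n$, the coefficients belong to $L_2$, and $U\subset\mathbb R^m$ is compact. Let $K_i$ have kernel $k_i$, put $y_i=q_i+K_ix$, and let $Y$ be the matrix with columns $y_1,\dots,y_m$. Then (19) is exactly (2) with

$$y=(y_0,Y),\qquad w=x=f(y,u)=y_0+Yu.$$

With $g=0$, assumption (A) holds. The relaxed processes are the solutions of (19) with $u(t)\in\operatorname{co}U$. We count $\operatorname{co}U$ among its own faces.

**Theorem 6.1.** *The following conditions are equivalent.*

1. *$U$ contains every face of $\operatorname{co}U$ of dimension less than $n$.*
2. *For all coefficients, every solution $x^*$ of (19) with a control in $\operatorname{co}U$, and all $p_1,\dots,p_\mu\in L_2^n$, there is a solution $x$ with a control in $U$ such that $\langle p_i,x\rangle=\langle p_i,x^*\rangle$ for $i\le\mu$.*
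3. *For all contractive data, $\langle p,x\rangle$ attains its maximum over the solutions of (19) with controls in $U$.*

**Proof.** By Theorem 4.1, $\Sigma\subset G_0$ implies 2. By Lemma 2.2, condition 2 implies 3. By Theorem 3.1, condition 3 implies $\Sigma\subset G_0$. It remains to show that this inclusion is equivalent to 1.

For $\psi=0$ the only nonempty section is $y_0+Y\operatorname{co}U$, whose extreme points lie in $y_0+YU$. For $\psi\ne0$ let $F$ be the face of $\operatorname{co}U$ on which $\psi\cdot Yu$ is maximal. In (4) we have $r=(\psi,u_1\psi,\dots,u_m\psi)$ with $u\in F$. Thus $r$ determines $u$, and every nonempty section is a point. Hence $\Sigma\subset G_0$ exactly when

$$YF\subset YU\qquad\text{for all }Y\text{ and all }\psi\ne0.\tag{20}$$

Assume 1. For $u\in F$ take an extreme point $u'$ of $\{v\in F:Yv=Yu\}$. The map $Y$ is injective on the smallest face containing $u'$, and it sends $F$ into a hyperplane of $\mathbb R^n$. That face therefore has dimension less than $n$. So $u'\in U$, and (20) holds.

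Conversely, assume (20). Let $F$ be a face of dimension less than $n$ exposed by a vector $c$, where $c=0$ if $F=\operatorname{co}U$. Take $\psi=(1,0,\dots,0)$. Let $Y$ have first row $c$, and choose the other $n-1$ rows so that $Y$ is injective on $F$. If $u\in F$ and $Yu=Yu'$ with $u'\in U$, then $u'\in F$, and so $u'=u$. Hence $F\subset U$.

By Asplund's theorem [20], every point of a face of dimension at most $n-1$ is a limit of points of exposed faces of dimension at most $n-1$. Since $U$ is closed, condition 1 follows. ∎

Thus for a scalar equation (19) every compact control set has properties 2 and 3. For two equations, the edges of a polytope suffice and its vertices do not, unless the polytope is a point. The unit sphere of $\mathbb R^m$ suffices exactly when $m\ge n$.
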